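# Federated Learning with Objective Perturbation: Tight Information Leakage over Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Upcycled-FL is a federated learning strategy in which every second update is an extrapolation that the server computes without client data. Its privacy under objective perturbation has been bounded for generalized linear models by adding up the costs of the rounds that use data. This paper determines how far that accounting can be improved and extended. We consider $K\ge2$ equally sized clients that take part in all $M$ rounds and solve their proximal problems exactly. The server follows the protocol, and every upload is public.

For Lipschitz, smooth, convex losses and Gaussian noise, we find the worst-case Rényi privacy loss up to universal constants, over explicit ranges of orders and extrapolation factors. Composition is not tight: the privacy loss is at most a dimension-dependent term of order $\sqrt M$ plus a dimension-free term of order $M$, and the latter can grow in proportion to $K$. The lower bound uses a loss whose curvature alternates on a fine grid. Without convexity, the same construction forces linear growth in both $M$ and the dimension, at every noise level. Finally, we compute the convex privacy loss exactly in a high-dimensional limit where noise dominates. Over long runs in that limit, extrapolating by a factor $\gamma$ divides the loss by $\gamma$.

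## 1 Introduction

In federated learning (FL), clients repeatedly upload models fitted to their private data. Each upload reveals something about that data, and differential privacy (DP) measures the total. The usual way to bound the total is composition, which charges every round its worst-case cost.

Yin et al. (2023) introduced Upcycled-FL to lower the number of rounds that are charged. Clients solve a proximal problem at odd iterations, and the server extrapolates at even ones. Suppose each client has $n$ records, the proximal weight is $\mu$, and the local objective is perturbed by a linear term with density proportional to $e^{-\alpha\|\xi\|}$. Their Theorem 6.3 charges each odd iteration

$$\frac{2\alpha u_1}{n}+\frac{2.8\,u_2}{n\mu},$$

where $u_1$ and $u_2$ bound the gradient and curvature of one record's loss. The theorem covers generalized linear models (GLMs), although their experiments also perturb the objectives of neural networks. The second term, which pays for curvature, does not decrease as noise is added.

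This paper asks what the curvature really costs over a whole run. The answer depends on a feature of the algorithm that composition ignores: the center of each proximal problem is built from earlier noisy uploads, so it moves. A convex Lipschitz loss cannot have much curvature everywhere, and the noise carries the center away from the places where it does. Extrapolation speeds up this motion, while averaging over many clients slows it down.

Let $\sigma$ be the noise level, $a=u_1/(n\sigma)$ and $b=u_2/(n\mu)$. Let each record's loss depend on at most $k$ directions, and let $\gamma$ be the extrapolation factor. The curvature cost turns out to be

$$W=\min\Big\{Mkb^2,\ \ Mab\sqrt k,\ \ \frac{ab}{\gamma}\max\big\{\sqrt{kKM},\ KMna\big\}\Big\}.\tag{1}$$

The first two entries come from composition, and the third comes from the motion of the center.

Our results are listed below. They assume full participation, equal client sizes, exact local solutions and an honest-but-curious server. The first three also assume $K\ge2$, $1\le\gamma\le\sqrt K$, $n\ge2$, $b\le1/8$, and Rényi orders $1<q\le\min\{n,1/(4b)\}$.

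- We construct convex losses with Rényi privacy loss $\Omega(qW)$, for Gaussian noise and for the noise of Yin et al. (Section 4, Theorem 4.5).
- We prove that the worst case over convex losses is $\Theta(q(Ma^2+W))$ under Gaussian noise (Section 5, Theorem 5.2). A corresponding approximate-DP upper bound holds for the noise of Yin et al. when the dimension is large compared with $\log(KM)$.
- We show that the saving needs convexity. For non-convex losses with $u_2\le\mu/2$, the curvature cost is of order $Mkb^2$ at every noise level (Theorems 4.5 and 5.2).
- For convex losses and Gaussian noise, we compute the exact effect of the even iterations as $k\to\infty$ with $a\sqrt k$ fixed (Section 6, Theorem 6.1).

## 2 Related Work

**Objective perturbation.** The mechanism and its change-of-variables analysis are due to Chaudhuri et al. (2011). Kifer et al. (2012) used Gaussian noise, and Iyengar et al. (2019) allowed approximate minimizers. Agarwal et al. (2023) and Redberg et al. (2023) observed that the Gaussian analysis acquires a dependence on dimension outside GLMs. The closest work is Redberg et al. (2023), which gives Rényi bounds for GLMs, a dimension-dependent bound for general smooth convex losses, and the lower bound from linear losses. Watkins and Arora (2026) treat finitely many gradient steps on a perturbed GLM objective, and Cortild and Cartis (2026) use quadratic perturbations. These works analyze one release, so composing them is linear in $M$. Our contribution concerns many releases. The one-round estimates in Appendix B are tools, obtained from the classical change of variables in the form familiar from Ramer (1974).

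**Privacy beyond composition.** Amplification by iteration improves on composition by hiding intermediate models (Feldman et al., 2018; Altschuler and Talwar, 2022; Sun et al., 2024). Here no upload is hidden. We borrow the idea of charging each round a state-dependent cost from Feldman and Zrnic (2021) and Redberg and Wang (2021). We bound the sum of these costs by a discrete version of the Itô–Tanaka argument for local time.

**Recycling and extrapolation.** Data-free iterations were used for private ADMM by Zhang et al. (2018), and Yin et al. (2023) applied them to FedProx (Li et al., 2020) and other FL methods. Li et al. (2024) study how extrapolation affects the convergence of FedProx. We study how it affects the privacy cost of later rounds.

## 3 Problem Formulation

There are $K$ clients with $n$ records each. Client $i$ has objective $F_i(\omega)=\frac1n\sum_{z\in\mathcal D_i}\hat F(\omega;z)$ on $\mathbb R^d$.

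**FL algorithm.** Starting from a public point $\overline\omega^0$, round $m=1,\dots,M$ of private Upcycled-FedProx computes

$$\widehat\omega_i^{2m-1}=\arg\min_\omega\ F_i(\omega)+\frac\mu2\|\omega-\overline\omega^{2m-2}\|^2+\langle\xi_i^m,\omega\rangle,$$

$$\overline\omega^{2m-1}=\frac1K\sum_i\widehat\omega_i^{2m-1},\qquad \overline\omega^{2m}=\overline\omega^{2m-2}+\gamma_m(\overline\omega^{2m-1}-\overline\omega^{2m-2}).$$

FedProx has $\gamma_m=1$. The derivation in Yin et al. gives $\gamma_m=1+\mu/(\mu+\lambda_m)\in[1,2]$ for a hyperparameter $\lambda_m\ge0$. The noise vectors are independent. *Gaussian noise* means $\mathcal N(0,\sigma^2I)$. *Laplace noise* means density proportional to $e^{-\alpha\|\xi\|}$, and in that case we set $\sigma^2=(d+1)/(2\alpha^2)$.

**Assumption 3.1.** Each $\hat F(\cdot;z)$ is $u_1$-Lipschitz and has a $u_2$-Lipschitz gradient. It depends on $\omega$ only through its projection on a subspace of dimension at most $k\le d$. The subspace may depend on $z$.

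GLMs have $k=1$, softmax regression has $k$ at most the number of classes, and $k=d$ is no restriction.

**Assumption 3.2.** $K\ge2$, and $\gamma\le\gamma_m\le2\gamma$ for all $m$, where $1\le\gamma\le\sqrt K$. Also $q_{\max}:=\min\{n,1/(4b)\}\ge2$.

Taking $\gamma=1$ covers FedProx and every schedule in $[1,2]$.

**Differential privacy.** Neighboring datasets differ by deleting one record of client 1, with the factor $1/n$ kept. Let $\mathbb P$ and $\mathbb Q$ be the laws of all uploads with and without that record. For $q>1$, the Rényi divergence is $D_q(\mathbb P\|\mathbb Q)=\frac1{q-1}\log\int\mathbb P^q\mathbb Q^{1-q}$. Define

$$\varepsilon_M(q)=\sup\ \max\{D_q(\mathbb P\|\mathbb Q),D_q(\mathbb Q\|\mathbb P)\},$$

where the supremum is over convex losses satisfying Assumption 3.1 and over neighboring datasets. Write $\varepsilon^{\rm nc}_M(q)$ for the same quantity without convexity.

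Our lower bounds also hold for replacing a record, since the zero loss is allowed. The upper bounds of Section 5 extend to replacement for $2\le q\le q_{\max}/2$, by the inequality $D_q(P\|P')\le\frac{q-1/2}{q-1}D_{2q}(P\|Q)+D_{2q-1}(Q\|P')$ (Mironov, 2017).

**Normalization.** Measure models in units of $\sigma/\mu$, and give a record the loss $\frac{\mu}{n\sigma^2}\hat F(\sigma x/\mu;z)$. This loss is $a$-Lipschitz and $b$-smooth. Let $f_i$ be the sum of client $i$'s losses. The uploads $x_{m,i}$ and centers $w_m$ then satisfy

$$x_{m,i}+\nabla f_i(x_{m,i})=w_m+Z_{m,i},\qquad w_{m+1}=w_m+\gamma_m(\bar Z_m-G_m).\tag{2}$$

Here $Z_{m,i}=-\xi_i^m/\sigma$, and $\bar Z_m$ is its average over clients. The drift $G_m=\frac1K\sum_i\nabla f_i(x_{m,i})$ satisfies $\|G_m\|\le na$. We can rewrite (1) as

$$W=\frac{Mkab}{R},\qquad R=\max\Big\{\frac ab,\ \sqrt k,\ \gamma\min\Big\{\sqrt{\frac{kM}K},\ \frac k{Kna}\Big\}\Big\}.\tag{3}$$

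Throughout, $c$ and $C$ denote positive universal constants that may change from line to line.

## 4 Proposed Construction: Comb Losses

**Main idea.** A proximal step compresses space where the loss is curved, so uploads land there slightly more often. We switch the curvature on and off along a fine grid in each coordinate. The observer records whether each coordinate of each upload lands on a curved piece. As the grid is refined, these records become independent biased bits. For a convex loss, the Lipschitz bound limits the total length of the curved pieces. We therefore also need to keep the uploads in a small region.

Fix $\eta>0$, $\pi\in(0,1/2]$ and $b_0\in\{0,b\}$. Let $r$ be a multiple of $\eta$, or $r=\infty$. Divide $[-r,r]$ into cells $[j\eta,(j+1)\eta]$, and call the middle part of length $\pi\eta$ in each cell a *tooth*. Define $h$ by $h(0)=h'(0)=0$ and

$$h''=b\text{ on the teeth},\qquad h''=-b_0\text{ elsewhere in }[-r,r],\qquad h''=0\text{ outside }[-r,r].$$

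The private record has the loss $\ell(x)=\sum_{j\le k}h(x_j)$. The other records of client 1 have zero loss. By translating all losses, we may take $w_1=0$.

**Example 4.1 (convex comb).** Take $b_0=0$, $r=128R/\sqrt k$ and $\pi=a/(128bR)$. Then $\pi\le1/128$, and $\ell$ is convex and $b$-smooth. Its Lipschitz constant is $b\pi r\sqrt k=a$.

**Example 4.2 (non-convex comb).** Take $b_0=b$, $r=\infty$ and $\pi=1/2$. Then $\ell$ is $b$-smooth. Its Lipschitz constant is at most $b\eta\sqrt k$, which is below $a$ for small $\eta$.

Let $S$ be the set of pairs $(m,j)$, with $j\le k$, for which coordinate $j$ of $x_{m,1}$ lies in $[-r,r]$. For each such pair, record a bit that equals one if the coordinate lies on a tooth.

**Lemma 4.3.** Use either noise, let $b<1$, and give the other clients fixed convex losses of the first $k$ coordinates. As $\eta\to0$, the joint law of $S$ and the bits converges under both $\mathbb P$ and $\mathbb Q$. In the limit, the bits are i.i.d. given $S$. Their mean is $\pi$ under $\mathbb Q$ and $\pi'$ under $\mathbb P$, where

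$$\frac{\pi'}{1-\pi'}=e^\lambda\frac{\pi}{1-\pi},\qquad\lambda=\log\frac{1+b}{1-b_0}.$$

**Lemma 4.4.** Under Assumption 3.2 and either noise, the other clients have convex losses of the first $k$ coordinates, satisfying Assumption 3.1, such that $\mathbb E_{\mathbb Q}|S|\ge\frac34Mk$ in Example 4.1.

**Theorem 4.5 (lower bounds).** Under Assumptions 3.1 and 3.2, the following hold for both Gaussian and Laplace noise.

1. For $1<q\le q_{\max}$, we have $\varepsilon_M(q)\ge cqW$. An $(\varepsilon,\delta)$-DP guarantee for all convex losses with $\delta\le1/4$ requires $\varepsilon\ge cW-2$.
2. Suppose $u_2\le\mu/2$ and non-convex losses are allowed. Then both statements of part 1 hold with $\varepsilon_M^{\rm nc}$ in place of $\varepsilon_M$ and $Mkb^2$ in place of $W$.
3. An $(\varepsilon,0)$-DP guarantee for all convex losses requires $\varepsilon\ge\frac12Mk\log(1+b)$.

**Discussion.** Parts 2 and 3 do not involve the noise level. With $k=1$, part 3 shows that the curvature term of Yin et al. is necessary for pure DP, up to a constant factor. Part 2 shows that adding noise cannot extend their theorem to general non-convex losses. Even for approximate DP with a constant budget, one needs $\mu\ge cu_2\sqrt{Mk}/n$. These are worst-case statements, and they do not show that any particular network leaks this much.

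## 5 Leakage Analysis

We now show that the convex comb is optimal up to constants. Let $\ell$ be the convex loss of the private record, and let $Y\sim\mathcal N(0,I)$. Define

$$\psi_\tau(w)=\mathbb E\,\ell(w+\sqrt\tau Y),\qquad T(w)=\psi_9(w)-\psi_0(w).$$

The quantity $T(w)$ measures the curvature of $\ell$ within a few noise lengths of $w$. By Lemma B.2, a round centered at $w$ costs at most of order $q(a^2+nba^2+bT(w))$. Composition replaces $T(w)$ by its supremum, which can be of order $a\sqrt k$. Along the actual trajectory, the sum telescopes.

**Lemma 5.1.** Suppose Assumptions 3.1 and 3.2 hold and the losses are convex. Let $Z_{m,i}\sim\mathcal N(0,s_{m,i}^2I)$ with fixed scales $s_{m,i}\in[1,2]$. For every $\beta\ge0$,

$$\log\mathbb E_{\mathbb Q}\exp\Big(\beta\sum_{m=1}^MT(w_m)\Big)\le\frac{C\beta}{\gamma}\big(a\sqrt{kKM}+KMna^2\big)+\frac{C\beta^2KMa^2}{\gamma^2}.$$

**Theorem 5.2 (tight leakage).** Under Assumptions 3.1 and 3.2 and Gaussian noise, for $1<q\le q_{\max}$,

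$$cq\,(Ma^2+W)\le\varepsilon_M(q)\le Cq\,(Ma^2+W).$$

If also $u_2\le\mu/2$, then $\varepsilon_M^{\rm nc}(q)=\Theta\big(qM(a^2+kb^2)\big)$.

Setting $M=1$ shows that composing the best possible one-round bound gives order $qM(a^2+\min\{kb^2,ab\sqrt k\})$. The third entry of (1) is therefore out of reach of any worst-case, round-by-round analysis. It relies on the server following the protocol, since a server that resends the same center obtains $M$ independent releases.

**Corollary 5.3 (dimension-free leakage).** In the convex setting of Theorem 5.2, suppose $\sigma\sqrt{k/(KM)}\le u_1$. Then

$$\varepsilon_M(q)\le CqMa^2\Big(1+\frac{Ku_2}{\gamma\mu}\Big).$$

This is tight up to a constant if also $k\ge\max\{Kna^2/(\gamma b),\,(Kna/\gamma)^2\}$.

For $k=d$, the hypothesis says that the average of all noise vectors has root-mean-square length at most the largest gradient. In this regime the dimension disappears from the bound. The number of clients takes its place, because averaging over more clients holds the center in one region for longer.

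**Corollary 5.4 (approximate DP).** Suppose Assumptions 3.1 and 3.2 hold and the losses are convex. For $2\le q\le q_{\max}$ and $\delta\in(0,1)$, put

$$\varepsilon=Cq(Ma^2+W)+\frac{\log(1/\delta)}{q-1}.$$

The algorithm is $(\varepsilon,\delta)$-DP with Gaussian noise, and $(\varepsilon,\delta+2KMe^{-d/11})$-DP with Laplace noise.

## 6 Exact Effect of Upcycling

The schedules of Yin et al. have $\gamma_m\in[1,2]$, so a bound up to constants cannot separate them from FedProx. We now compute the constant in a limit. Keeping $a\sqrt d$ fixed as $d$ grows is the Gaussian counterpart of keeping their parameter $\alpha$ fixed.

**Theorem 6.1.** Use Gaussian noise and convex losses satisfying Assumption 3.1 with $k=d$. Fix $M,K,n\ge1$, $b>0$, $a_0>0$, $q>1$ and factors $\gamma_m\ge0$. If $d\to\infty$ with $a=a_0/\sqrt d$, then

$$\varepsilon_M(q)\to a_0\,\frac{(1+b)^q-1-qb}{(q-1)b}\;M_{\rm eff},\qquad M_{\rm eff}=\sum_{m=1}^M\Big(1+\frac1K\sum_{l<m}\gamma_l^2\Big)^{-1/2}.$$

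In particular, $\varepsilon_M(q)/\varepsilon_1(q)\to M_{\rm eff}$.

For a constant factor $\gamma>0$, we have $M_{\rm eff}\sim2\sqrt{KM}/\gamma$ as $M\to\infty$. Thus the even iterations lower the cost of the odd iterations that follow them. With the same noise and the same number of uploads, $\gamma=2$ asymptotically halves the loss of FedProx.

Against FedProx run for all $2M$ iterations, the asymptotic gain is $\sqrt2\,\gamma$. This lies between $\sqrt2$ and $2\sqrt2$ for $\gamma\in[1,2]$, whereas counting rounds predicts 2. Noise dominates the gradients in this limit, so these exact factors describe privacy and say nothing about accuracy.

## 7 Conclusion

Under the assumptions of Section 3, we found the order of the worst-case Rényi privacy loss of Upcycled-FedProx with Gaussian objective perturbation. For convex losses, the motion of the server's model makes the dimension-dependent cost sublinear in the number of rounds, and comb losses show that no larger saving is possible. The saving disappears for non-convex losses and for pure DP. Client sampling and inexact local solutions remain open.

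## A Notation Table

| Symbol | Meaning |
|---|---|
| $K,\ n,\ M$ | numbers of clients, records per client, and rounds that use data |
| $d,\ k$ | model dimension, and number of directions on which one loss depends |
| $a,\ b$ | normalized Lipschitz and smoothness constants of one record |
| $w_m,\ x_{m,i}$ | normalized center and uploads in round $m$ |
| $\ell,\ \Pi$ | loss of the private record, and projection on its subspace |
| $\mathbb P,\ \mathbb Q$ | laws of all uploads with and without that record |

## B Lemmas

We use Gaussian concentration (Boucheron et al., 2013, Theorem 5.5). If $\Phi$ is $\Lambda$-Lipschitz and $Y$ is standard Gaussian, then

$$\log\mathbb Ee^{\Phi(Y)}\le\mathbb E\Phi(Y)+\Lambda^2/2.\tag{4}$$

For convex $\ell$, each $\psi_\tau$ is $a$-Lipschitz and depends only on $\Pi w$. Also $\mathbb E\psi_\tau(w+\sqrt{\tau'}Y)=\psi_{\tau+\tau'}(w)$. By Jensen's inequality and the Lipschitz bound,

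$$0\le\psi_{\tau'}-\psi_\tau\le a\sqrt k\,(\sqrt{\tau'}-\sqrt\tau)\qquad(\tau'\ge\tau).\tag{5}$$

Fix a center $w$ and noise $\mathcal N(0,s^2I)$ with $s\in[1,2]$. Let $f$ be the sum of client 1's other losses. Let $P_w$ and $Q_w$ be the densities of its upload with and without $\ell$. For $t\notin[0,1]$, put

$$I_t(w)=\int P_w^tQ_w^{1-t},\qquad\kappa=\frac{(1+b)^t-1}b,\qquad\Delta_t=\kappa-t=\frac{t(t-1)}b\int_0^b(1+u)^{t-2}(b-u)\,du.$$

The integral formula gives $0\le\Delta_{1-q}\le\Delta_q$. If $1\le|t|\le1/b$, then

$$|\kappa|\le e|t|,\qquad\Delta_t\le et^2b\le e|t|.\tag{6}$$

**Lemma B.1.** Let $f$ and $\ell$ be convex. Let $X$ solve $X+\nabla f(X)+\kappa\nabla\ell(X)=w+sY$, and put $v=\nabla\ell(X)/s$. Then $P_w^tQ_w^{1-t}$, evaluated at $X$, is almost surely at most the density of $X$ times

$$\exp\Big(\Delta_t\langle Y,v\rangle+\tfrac12\big(t(t-1)-\Delta_t^2\big)\|v\|^2\Big).$$

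Equality holds if $f=0$ and all eigenvalues of $\nabla^2\ell$ lie in $\{0,b\}$ almost everywhere.

**Lemma B.2.** The following one-round bounds hold.

(a) Suppose $1\le|t|\le1/(4b)$, and either the losses are convex or $nb\le1/2$. Then $\log I_t(w)\le Ct^2(a^2+kb^2)$.

(b) For convex losses and $1\le|t|\le1/b$, we have $\log I_t(w)\le Ct^2(a^2+ab\sqrt k)$.

(c) For convex losses and every $\theta>0$,

$$\log I_t(w)\le\frac{a^2}2\Big[t(t-1)+\Delta_t^2\Big(1+\frac2\theta\Big)^2\Big]+\frac{\Delta_t}\theta\Big[\psi_{(s+\theta)^2}(w)-\psi_{s^2}(w)+2a^2(n+|\kappa|)\Big].$$

In particular, $\log I_t(w)\le Ct^2(a^2+nba^2+bT(w))$ when $1\le|t|\le\min\{2n,1/b\}$.

**Lemma B.3.** Let $\pi\le1/2$, let $\pi'$ have $e^\lambda$ times the odds of $\pi$, and suppose $q>1$ and $0<q\lambda\le1$. Then $D_q(\mathrm{Ber}(\pi)\|\mathrm{Ber}(\pi'))\ge q\pi\lambda^2/(4e)$. On $N$ independent bits, the likelihood-ratio test between the two laws has both errors at most $\exp(-N\pi\lambda^2/(16e))$.

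## C Proofs

### Proof of Lemma B.1

Let $\phi$ be the standard Gaussian density. Put $z=(x+\nabla f(x)-w)/s$, $v=\nabla\ell(x)/s$, $A=I+\nabla^2f(x)$ and $H=\nabla^2\ell(x)$. The Hessians exist almost everywhere. The gradient of a smooth strongly convex function is a bi-Lipschitz bijection, so the change-of-variables formula gives

$$Q_w=\phi(z)\det(A/s),\qquad P_w=\phi(z+v)\det((A+H)/s).$$

Let $\rho_j$ be the eigenvalues of $A^{-1/2}HA^{-1/2}$. Completing the square,

$$P_w^tQ_w^{1-t}=e^{t(t-1)\|v\|^2/2}\,\phi(z+tv)\,\det(A/s)\prod_j(1+\rho_j)^t.\tag{7}$$

Here $\rho_j\in[0,b]$. The function $(1+\rho)^t$ is convex, so it lies below its chord $1+\kappa\rho$ on $[0,b]$, with equality at the endpoints. The last two factors of (7) are therefore at most $\det((A+\kappa H)/s)$.

This is the Jacobian of $x\mapsto y=z+\kappa v$. That map is a bi-Lipschitz bijection, because $A+\kappa H\succeq\min\{1,(1+b)^t\}I$. Finally,

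$$\phi(z+tv)=\phi(y-\Delta_tv)=\phi(y)\exp\big(\Delta_t\langle y,v\rangle-\Delta_t^2\|v\|^2/2\big).\qquad\blacksquare$$

### Proof of Lemma B.2

(a) Identity (7) holds in both cases, and $A\succeq I/2$. At most $k$ of the $\rho_j$ are nonzero. They satisfy $|\rho_j|\le2b$, so $|t\rho_j|\le1/2$. Using $|\log(1+u)-u|\le u^2$ for $|u|\le1/2$, we get

$$\prod_j(1+\rho_j)^t\le e^{8t^2kb^2}\prod_j(1+t\rho_j).$$

Since $A+tH\succeq I/4$, the function $\phi(z+tv)\det((A+tH)/s)$ integrates to one. Now integrate (7) and use $\|v\|\le a$.

(b) In Lemma B.1 we have $\langle Y,v\rangle\le a\|\Pi Y\|$. By (4),

$$\log I_t(w)\le\tfrac12t(t-1)a^2+\Delta_ta\sqrt k+\tfrac12\Delta_t^2a^2.$$

The claim follows from (6).

(c) In Lemma B.1 we have $\|X-w-sY\|\le(n+|\kappa|)a$. By convexity and the Lipschitz bound,

$$\theta\langle Y,\nabla\ell(X)\rangle\le\ell(X+\theta Y)-\ell(X)\le\ell(w+(s+\theta)Y)-\ell(w+sY)+2a^2(n+|\kappa|).$$

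The right side is $(2s+\theta)a$-Lipschitz in $Y$. Its mean is the second bracket in (c), which is nonnegative. Multiply by $\Delta_t/(s\theta)$, apply (4), and use $s\ge1$. For the last statement, take $\theta=1$ and use (5) and (6). ∎

### Proof of Lemma B.3

Let $g(u)=\log(1-\pi+\pi e^u)$. The Bernoulli laws satisfy

$$\log\sum\mathrm{Ber}(\pi')^t\,\mathrm{Ber}(\pi)^{1-t}=g(t\lambda)-tg(\lambda).$$

We have $g(0)=0$, and $g''(u)\ge\pi(1-\pi)e^{-|u|}\ge\pi/(2e)$ on $[-1,1]$. By strong convexity, the displayed quantity is at least $q(q-1)\pi\lambda^2/(4e)$ at $t=1-q$. It is at most $-\pi\lambda^2/(16e)$ at $t=1/2$. Each error of the test is bounded by the $N$-th power of the sum at $t=1/2$. ∎

### Proof of Lemma 4.3

The first $k$ coordinates evolve on their own, so we work in $\mathbb R^k$. There the normalized noise has mean zero, $\mathbb E\|Z\|^2\le2k$, and a positive continuous density $\phi_Z$.

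Put $\bar b=\pi b-(1-\pi)b_0$. The map $u\mapsto u+h'(u)$ sends each cell $[j\eta,(j+1)\eta]$ onto $(1+\bar b)[j\eta,(j+1)\eta]$. It sends the tooth onto the middle part of that interval, with relative length $\pi'=\pi(1+b)/(1+\bar b)$. This $\pi'$ has the stated odds. The inverse map converges uniformly as $\eta\to0$.

Let $y_{m,i}=w_m+Z_{m,i}$. Each upload is a function of $y_{m,i}$, so each center is a function $w_m^\eta(y)$ of the earlier entries of the array $y$. Under $\mathbb P$, the array has density

$$\prod_{m,i}\phi_Z\big(y_{m,i}-w_m^\eta(y)\big).$$

The functions $w_m^\eta$ converge pointwise, so these densities converge pointwise to a density of the same form. By Scheffé's lemma, the laws converge in total variation. We may therefore replace the law of $y$ by its limit.

A pair $(m,j)$ belongs to $S$ exactly when $|y_{m,1,j}|\le(1+\bar b)r$. This condition does not involve $\eta$. The corresponding bit is one exactly when the fractional part of $y_{m,1,j}/((1+\bar b)\eta)$ lies in the middle interval of length $\pi'$.

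Conditionally on any value of $S$ with positive probability, $y$ has a fixed density. By the Riemann–Lebesgue lemma, the fractional parts converge in law to independent uniform variables. This proves the claim under $\mathbb P$.

Under $\mathbb Q$ we have $x_{m,1}=y_{m,1}$, and the same argument applies with $\bar b=0$ and $\pi$ in place of $\pi'$. The law of $S$ under $\mathbb Q$ does not depend on $\eta$. ∎

### Proof of Lemma 4.4

We again work in $\mathbb R^k$. Under $\mathbb Q$, client 1 has objective zero. We first show that

$$\sum_{m=1}^M\mathbb E\|w_m\|\le30MR.\tag{8}$$

If $\sqrt{kM/K}\le k/(Kna)$, give every other client zero loss. Then $\mathbb E\|w_m\|^2\le8\gamma^2kM/K\le8R^2$, which implies (8).

Otherwise, put $g_0=\min\{na,\sqrt{k/K}\}$. By (3) and $\gamma\le\sqrt K$, we have $\gamma k/(Kg_0)\le R$. Give each other client the Huber objective

$$f_i(x)=\max_{\|u\|\le g_0}\Big\{\langle u,x\rangle-\frac{\|u\|^2}{2nb}\Big\},$$

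split equally among its $n$ records. Each record is then convex, $a$-Lipschitz and $b$-smooth. The Moreau envelope of $f_i$ is

$$\mathcal E(y)=\max_{\|u\|\le g_0}\Big\{\langle u,y\rangle-\Big(1+\frac1{nb}\Big)\frac{\|u\|^2}2\Big\},$$

and $\nabla f_i(x_{m,i})=\nabla\mathcal E(w_m+Z_{m,i})$. Since $g_0\le R$ and $g_0/(nb)\le a/b\le R$, we have $g_0(\|y\|-R)\le\mathcal E(y)\le g_0\|y\|$. Convexity and Jensen's inequality give

$$\mathbb E\langle w,\nabla\mathcal E(w+Z)\rangle\ge\mathbb E\,\mathcal E(w+Z)-\mathbb E\,\mathcal E(Z)\ge\mathcal E(w)-g_0\sqrt{2k}\ge g_0(\|w\|-3R).$$

Also $\mathbb E\|\bar Z_m-G_m\|^2\le4k/K+2g_0^2\le6k/K$. Expanding the square in (2),

$$\mathbb E\|w_{m+1}\|^2\le\mathbb E\|w_m\|^2-\frac{2(K-1)}K\gamma_mg_0\big(\mathbb E\|w_m\|-3R\big)+\frac{24\gamma^2k}K.$$

Sum over $m$, using $w_1=0$ and $2(K-1)/K\ge1$. This gives $\sum_m\gamma_m(\mathbb E\|w_m\|-3R)\le24M\gamma R$. Since $\gamma\le\gamma_m\le2\gamma$, inequality (8) follows.

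In both cases, $\sum_m\mathbb E\|x_{m,1}\|\le32MR$. A vector $x\in\mathbb R^k$ has at most $\sqrt k\|x\|/r$ coordinates outside $[-r,r]$. The expected number of pairs outside $S$ is therefore at most $32MR\sqrt k/r=Mk/4$. ∎

### Proof of Theorem 4.5

For parts 1 and 3, use Example 4.1 with the losses of Lemma 4.4. Then $\lambda\in[b/2,b]$ and $Mk\pi\lambda^2\ge W/512$. For part 2, use Example 4.2 with all other losses zero. Then $\lambda\in[2b,3b]$, $Mk\pi\lambda^2\ge2Mkb^2$, and $S$ contains every pair. In both cases $q\lambda\le1$ and $\mathbb E_{\mathbb Q}|S|\ge\frac34Mk$.

The set $S$ and the bits are functions of the uploads and take finitely many values. By data processing and lower semicontinuity, it suffices to prove the bounds for the limit laws of Lemma 4.3. Let $\nu_P$ and $\nu_Q$ be the limit laws of $S$.

*Rényi bound.* Write $d_q=D_q(\mathrm{Ber}(\pi)\|\mathrm{Ber}(\pi'))$. The divergence of the limit law under $\mathbb Q$ from the one under $\mathbb P$ is

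$$\frac1{q-1}\log\mathbb E_{\nu_Q}\exp\Big((q-1)\Big[\log\frac{\nu_Q(S)}{\nu_P(S)}+|S|d_q\Big]\Big).$$

By Jensen's inequality, this is at least $\mathrm{KL}(\nu_Q\|\nu_P)+d_q\,\mathbb E_{\nu_Q}|S|$. By Lemma B.3, it is at least $cqMk\pi\lambda^2$.

*Approximate DP.* Consider the event that $|S|\ge Mk/2$ and the likelihood-ratio test on the bits chooses $\pi$. Put $\Gamma=Mk\pi\lambda^2/(32e)$. Markov's inequality gives $\nu_Q(|S|\ge Mk/2)\ge1/2$. By Lemma B.3, the event has limit probability at least $\frac12(1-e^{-\Gamma})$ under $\mathbb Q$ and at most $e^{-\Gamma}$ under $\mathbb P$. Hence

$$\tfrac12(1-e^{-\Gamma})\le e^{\varepsilon-\Gamma}+\tfrac14,$$

which forces $\varepsilon\ge\Gamma-\log6$.

*Pure DP.* The noise density is positive, so $S$ contains every pair with positive probability under $\nu_Q$. On that event, the likelihood ratios of the outcomes "all bits one" and "all bits zero" differ by the factor $e^{Mk\lambda}$. Both ratios must lie in $[e^{-\varepsilon},e^\varepsilon]$. Hence $2\varepsilon\ge Mk\log(1+b)$. ∎

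### Proof of Lemma 5.1

Put $\tau=\gamma^2/K\le1$ and $\zeta_m=\gamma_m\bar Z_m$. The vector $\zeta_m$ is independent of the past and is isotropic Gaussian, with variance $\tau_m\in[\tau,16\tau]$ per coordinate. Let $J=\lceil9/\tau\rceil$, and define the potential

$$\Psi=\sum_{j=0}^{J-1}\psi_{j\tau}.$$

It depends only on $\Pi w$ and is $\Lambda$-Lipschitz, with $\Lambda=Ja\le10aK/\gamma^2$. Write $\mathbb E_m$ for expectation given the rounds before $m$. By (5),

$$\mathbb E_m\Psi(w_m+\zeta_m)-\Psi(w_m)=\sum_{j<J}(\psi_{j\tau+\tau_m}-\psi_{j\tau})(w_m)\ge(\psi_{J\tau}-\psi_0)(w_m)\ge T(w_m).$$

Put $N_m=\mathbb E_m\Psi(w_m+\zeta_m)-\Psi(w_m+\zeta_m)$. By (2), $\|w_{m+1}-w_m-\zeta_m\|\le2\gamma na$ on every path. Therefore

$$T(w_m)\le\Psi(w_{m+1})-\Psi(w_m)+2\Lambda\gamma na+N_m.$$

Sum over $m$, and bound $\Psi(w_{M+1})-\Psi(w_1)$ by the Lipschitz property:

$$\sum_mT(w_m)\le\Lambda\Big\|\Pi\sum_m\zeta_m\Big\|+4M\Lambda\gamma na+\sum_mN_m.$$

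The first term has mean at most $4\Lambda\sqrt{kM\tau}$. By (4), after centering it is sub-Gaussian with variance proxy $16M\tau\Lambda^2$. Applying (4) conditionally in each round gives the same proxy for the martingale $\sum_mN_m$. The Cauchy–Schwarz inequality yields

$$\log\mathbb E\exp\Big(\beta\sum_mT(w_m)\Big)\le4\beta\Lambda\big(\sqrt{kM\tau}+M\gamma na\big)+32\beta^2M\tau\Lambda^2.$$

Substituting the values of $\Lambda$ and $\tau$ completes the proof. ∎

### Proof of Theorem 5.2

We prove the upper bounds for arbitrary fixed noise scales $s_{m,i}\in[1,2]$. Since $D_q$ increases with $q$, we may assume $q\ge2$.

The other clients have the same conditional laws under $\mathbb P$ and $\mathbb Q$. So $L=d\mathbb P/d\mathbb Q$ is the product of the factors $L_m=P_{w_m}(x_{m,1})/Q_{w_m}(x_{m,1})$. Under $\mathbb Q$, the conditional mean of $L_m^t$ given the past is $I_t(w_m)$. The two divergences to be bounded are $\frac1{q-1}\log\mathbb E_{\mathbb Q}L^t$ for $t\in\{q,1-q\}$.

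Iterated conditioning and Lemma B.2(a) give the bound $CqM(a^2+kb^2)$, which also covers the non-convex case. For convex losses, Lemma B.2(b) likewise gives $CqM(a^2+ab\sqrt k)$.

For the third entry of (1), let $p,p'>1$ be conjugate exponents. The product $\prod_mL_m^{pt}/I_{pt}(w_m)$ has mean one under $\mathbb Q$. Hölder's inequality gives

$$\log\mathbb E_{\mathbb Q}L^t\le\frac1{p'}\log\mathbb E_{\mathbb Q}\exp\Big(\frac{p'}p\sum_m\log I_{pt}(w_m)\Big).\tag{9}$$

Take $p=2$. Then Lemma B.2(c) applies to $I_{2t}$, and we use Lemma 5.1 with $\beta=Cq^2b$. Since $qb\le1$ and $q\le n$, we have $\beta\le Cn$. Together with $\gamma\ge1$, this shows that the $\beta^2$ term of Lemma 5.1 is at most $C\beta KMna^2/\gamma$. Also $Mnba^2\le KMnba^2/\gamma$. Both divergences are therefore at most

$$Cq\Big[Ma^2+\frac{ab}\gamma\big(\sqrt{kKM}+KMna\big)\Big].$$

The minimum of the three bounds is at most $Cq(Ma^2+W)$.

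For the lower bounds, take $\ell(x)=ax_1$ and all other losses zero. Each round is then a Gaussian shift of length $a$, so the divergence is $qMa^2/2$. Combining this with Theorem 4.5 proves both lower bounds. ∎

### Proofs of Corollaries 5.3 and 5.4

The hypothesis of Corollary 5.3 is equivalent to $\sqrt{kKM}\le KMna$. The third entry of (1) then equals $Ma^2Ku_2/(\gamma\mu)$. The additional condition on $k$ makes this entry the smallest.

For Corollary 5.4, a bound $D_q\le\epsilon$ in both directions implies $(\epsilon+\frac{\log(1/\delta)}{q-1},\delta)$-DP (Mironov, 2017, Proposition 3). This settles the Gaussian case.

Laplace noise has the law of $\sqrt U\,Y/\alpha$, with $U\sim\chi^2_{d+1}$ independent of $Y$. Indeed, the density of this mixture is proportional to

$$\int_0^\infty u^{-1/2}e^{-\alpha^2\|\xi\|^2/(2u)-u/2}\,du=\sqrt{2\pi}\,e^{-\alpha\|\xi\|}.$$

The normalized scale is $s^2=2U/(d+1)$. By the Chernoff bound, $s\in[1,2]$ except with probability at most $2e^{-d/11}$. Condition on all $KM$ scales, which are independent of the data. If they all lie in $[1,2]$, the upper bound just proved applies. Add the probability of the remaining event to $\delta$. ∎

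### Proof of Theorem 6.1

Write $\zeta_m=\gamma_m\bar Z_m$ and $\Sigma_m=\frac1K\sum_{l<m}\gamma_l^2$. Constants in $O(\cdot)$ may depend on the fixed parameters and on $p$ and $\theta$, but not on $d$ or the losses. Note that $a\to0$.

*Upper bound.* Fix $p>1$ and $\theta>0$. The function $T_\theta=\psi_{(1+\theta)^2}-\psi_1$ is $2a$-Lipschitz. By (2), $w_m$ is within $O(a)$ of $w_1+\sum_{l<m}\zeta_l$. Hence

$$\sum_mT_\theta(w_m)\le\sum_mT_\theta\Big(w_1+\sum_{l<m}\zeta_l\Big)+O(a^2).$$

The sum on the right is an $O(a)$-Lipschitz function of a standard Gaussian vector. By (5), its mean is at most

$$a_0\sum_m\Big(\sqrt{\Sigma_m+(1+\theta)^2}-\sqrt{\Sigma_m+1}\Big).$$

Apply (9), Lemma B.2(c) and (4). For $t\in\{q,1-q\}$, uniformly over losses and datasets,

$$\log\mathbb E_{\mathbb Q}L^t\le\frac{\Delta_{pt}\,a_0}{p\,\theta}\sum_m\Big(\sqrt{\Sigma_m+(1+\theta)^2}-\sqrt{\Sigma_m+1}\Big)+O(a^2).$$

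Let $d\to\infty$, then $\theta\to0$ and $p\to1$. Since $\Delta_{1-q}\le\Delta_q$, we obtain $\limsup\,(q-1)\varepsilon_M(q)\le\Delta_qa_0M_{\rm eff}$.

*Lower bound.* Take $w_1=0$ and all other losses zero. For a polytope $\mathcal U$ inside the ball $\mathcal B$ of radius $a$, let

$$\ell(x)=\max_{u\in\mathcal U}\Big\{\langle u,x\rangle-\frac{\|u\|^2}{2b}\Big\}.$$

This loss is convex, $a$-Lipschitz and $b$-smooth, with $\nabla\ell(x)=\mathrm{proj}_{\mathcal U}(bx)$. Almost everywhere, its Hessian is $b$ times an orthogonal projection. So equality holds in Lemma B.1 with $t=q$.

Apply this equality in every round. It expresses $\int\mathbb P^q\mathbb Q^{1-q}$ as an expectation over the process in which client 1 uploads $w_m+Y_m-\kappa v_m$. The $Y_m$ are independent standard Gaussian vectors, and the optimality condition for the projection gives

$$v_m=\mathrm{proj}_{\mathcal U}\big(b(w_m+Y_m)/(1+b)^q\big).$$

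By Jensen's inequality,

$$(q-1)\varepsilon_M(q)\ge\Delta_q\sum_m\mathbb E\langle Y_m,v_m\rangle-O(a^2).$$

For fixed $d$, let $\mathcal U$ tend to $\mathcal B$ in Hausdorff distance. By dominated convergence, the same inequality holds for the process defined with $\mathcal B$.

In that process, $w_m+Y_m$ is within $O(a)$ of a centered Gaussian vector with covariance $(1+\Sigma_m)I$. The cross-covariance of that vector with $Y_m$ is $I$. By the law of large numbers, as $d\to\infty$,

$$\frac{\|w_m+Y_m\|}{\sqrt d}\to\sqrt{1+\Sigma_m},\qquad\frac{\langle Y_m,w_m+Y_m\rangle}d\to1$$

in probability. With probability tending to one, $v_m=a(w_m+Y_m)/\|w_m+Y_m\|$. Hence $\langle Y_m,v_m\rangle\to a_0/\sqrt{1+\Sigma_m}$ in probability. These variables have second moments at most $a_0^2$, so their means converge too. Therefore $\liminf\,(q-1)\varepsilon_M(q)\ge\Delta_qa_0M_{\rm eff}$. ∎
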